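# When Skewing Fails: Every Algebraic Weight Factor Can Be Defeated on Almost All Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewing reweights a dataset so that a greedy tree learner can detect relevant variables. On a full truth table, it is known to succeed with probability 1 when its weight factor is a random real number. We determine which fixed weight factors are safe. A transcendental weight factor works for every non-constant function and every orientation. For any finite set of algebraic weight factors, we construct a function on $n$ variables for which all but a $2^{-\Omega(n)}$ fraction of orientations produce no gain, even with lookahead of depth $\Omega(n)$. We prove a similar result when each variable receives its own random bias of fixed precision, and we derive lower bounds for statistical query algorithms.

## 1. Introduction

A greedy decision tree learner splits on the variable of highest gain. It has no guidance when, as for parity, all gains are zero. *Skewing* (Page & Ray, 2003) tries to create gain by reweighting the data. It picks an assignment $\sigma$, called the orientation, and a weight factor $p\in(\frac12,1)$. An example receives a factor $p$ for each bit that agrees with $\sigma$, and a factor $1-p$ for each other bit. Rosell et al. (2005) proved that this works on the truth table of any non-constant function: for each orientation, a uniformly random $p$ gives some relevant variable gain with probability 1.

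That theorem sets aside a null set of weight factors, and an implementation may well lie inside it. In practice $p$ is a fixed number, such as $\frac34$, and it is the orientation that is random. We ask which weight factors are exceptional, and how much a random orientation helps at those weight factors.

The answer is a dichotomy. Transcendental weight factors always work, as follows easily from earlier results. Our main theorem is that *every* algebraic weight factor fails, and that random orientations do not repair the failure. Given finitely many algebraic weight factors, we construct one non-constant function on $n$ variables with the following property. For all but a $2^{-\delta n}$ fraction of orientations, and for each of the weight factors, every set of at most $\delta n$ variables is exactly independent of the label. Both rates are optimal apart from the constant $\delta>0$. On this function, skewing needs exponentially many random orientations before any variable shows gain, although it is given the entire truth table.

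We also study the variant in which each variable draws its own bias from a fixed binary or decimal grid. Here the same failure occurs with a perfectly balanced label. In both settings we obtain a lower bound of $N^{\Omega(n)}$ for statistical query algorithms that must find a relevant variable among $N\ge n^2$ variables.

The closest earlier results are positive ones. Hellerstein et al. (2009) and Arpe and Mossel (2008) find relevant variables by using several product distributions. Arpe and Mossel show that $t$ distinct biases and lookahead $\lceil n/t\rceil$ always suffice. They also observe that only finitely many biases are critical for each $n$. Our theorem identifies the union of these finite sets as the algebraic biases. Mossel et al. (2003) showed that almost every product distribution exposes relevant variables. This led to efficient algorithms for randomly perturbed product distributions (Kalai et al., 2009), including ID3 (Brutzkus et al., 2020) and gradient descent (Cornacchia et al., 2025). Those perturbations are continuous. Our results show that they cannot be replaced by perturbations whose precision is independent of $n$.

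## 2. Theoretical Analysis of Fixed Weight Factors

Throughout this section the dataset is the full truth table. We first express gain through the noise operator. We then outline the construction, build its four components, and combine them.

### 2.1. Notation and Definitions

A *skew* $(\sigma,p)$ defines the product distribution $D_{(\sigma,p)}$ on $\{0,1\}^n$ in which $x_i=\sigma_i$ with probability $p$. A variable *has gain* if it is not independent of $f$. This is equivalent to non-zero Information Gain (Rosell et al., 2005, Lemma 2.1). A function is *difficult* if no variable has gain under the uniform distribution.

We call $f$ *$t$-immune* under a distribution if every set of at most $t$ variables is jointly independent of $f$. In that case every decision tree of depth at most $t$ has zero gain.

For a complex number $\rho$, write
$$p=\frac{1+\rho}2,\qquad q=\frac{1-\rho}2,\qquad \beta=pq=\frac{1-\rho^2}{4}.$$
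With $\operatorname{dist}$ denoting Hamming distance, the *noise operator* is
$$T_\rho g(\sigma)=\sum_x p^{\,n-\operatorname{dist}(x,\sigma)}q^{\operatorname{dist}(x,\sigma)}g(x).$$
For $\rho\in(0,1)$ this is the mean of $g$ under $D_{(\sigma,p)}$. The operator is linear, fixes constants, and is multiplicative on functions of disjoint sets of variables. The parities $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$ satisfy $T_\rho\chi_S=\rho^{|S|}\chi_S$, so $T_\rho$ is invertible for $\rho\neq0$.

The *$L$-fold lift* $g^{(L)}$ of $g$ replaces each variable by the XOR of $L$ new variables. Expanding in parities gives $T_\rho\, g^{(L)}=(T_{\rho^L}g)^{(L)}$.

The *length* of a polynomial is the sum of the absolute values of its coefficients. All concentration bounds below are instances of Hoeffding's inequality.

### 2.2. Characterization of Immunity

**Lemma 2.1** *Let $\rho\in(0,1)$. The variables in $S$ are jointly independent of $f$ under $D_{(\sigma,p)}$ if and only if $T_\rho f$ is constant on the orientations that agree with $\sigma$ outside $S$.*

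**Proof.** Let $G(x_S)=\Pr(f=1\mid x_S)$. Independence means that $G$ is constant. If $\sigma'$ agrees with $\sigma$ outside $S$, then $T_\rho f(\sigma')=T_\rho G(\sigma'_S)$. Since $T_\rho$ is invertible and fixes constants, $G$ is constant exactly when $T_\rho G$ is. □

Our task is therefore to find a non-constant Boolean $f$ for which $T_\rho f$ is exactly constant outside an exponentially small set.

### 2.3. Proof Idea

Some weight factors are easy to defeat. If $p=1/\sqrt2$, then $x_1x_2$ is a fair coin whenever $\sigma_1=\sigma_2=1$. For a typical orientation, $x_1x_2\oplus x_3x_4\oplus\cdots$ contains about $n/8$ independent fair coins, so it is $\Omega(n)$-immune.

No such argument works for $p=\frac23$. There $3^nT_\rho f(\sigma)$ is an integer congruent modulo 2 to $f(\bar\sigma)$, where $\bar\sigma$ is the complement of $\sigma$. If $T_\rho f$ is constant on most of the cube, then so is $f$.

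We therefore start from a sparse function, the indicator $f_0$ of a linear code. We find a tiny correction $e$ such that $T_\rho(f_0-e)$ is constant on most orientations. The difficulty is that $f_0-e$ is not Boolean.

To make it Boolean, we move the correction onto a rare event in some auxiliary variables. On that event the auxiliary variables supply an exactly uniform label with $M$ values, so a Boolean function can imitate any multiple of $1/M$ in $[0,1]$. A second group of variables turns the correction into a multiple of $1/M$ without changing its mean. A third group moves the values away from 0 and 1, leaving room to add the correction.

A rational identity that holds at $\rho$ also holds at its algebraic conjugates, so we must control these too. Conjugates outside the unit disk turn out to be harmless. Inside the disk, the correction is small because the parities in $f_0$ are long. On the unit circle, it is small because most orientations are far from the code.

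Several tools are borrowed. The label combines von Neumann's (1951) unequal pairs with the linear extractors of Chor et al. (1985). The polynomial $\pi$ below is a modulus-amplifying polynomial (cf. Beigel & Tarui, 1994). Pólya's positivity theorem was used for coin simulation by Mossel and Peres (2005).

### 2.4. Main Result

Fix a finite set $\mathcal P\subset(\frac12,1)$ of algebraic numbers. Let $R$ consist of all conjugates of the numbers $(2p-1)^{k_0}$ for $p\in\mathcal P$. We take $k_0\ge2$ so large that each $\rho\in R$ is either *inner*, with $|\rho|\le1$, or *outer*, with $|\rho|\ge3$. Then $|\beta|\le\frac12$ at inner points and $|\beta|\ge2$ at outer points. Each $\rho\in R$ is conjugate to a number in $(0,1)$, so $\rho^2\ne\pm1$. Hence $\beta\notin\{0,\frac12\}$, and $\beta$ is not real when $|\rho|=1$.

Let $A$ be the ring of functions on $R$ of the form $P(\beta)$ with $P\in\mathbb Z[X]$. For a function $a$ on $R$, let $\|a\|$ be its largest modulus at an *inner* point. Let $\beta_1,\dots,\beta_\nu$ be the distinct values of $\beta$, and let $\mu\in\mathbb Z[X]$ be a primitive polynomial with exactly these simple roots. We need two facts about $A$.

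- The ring $A/dA$ is finite for every integer $d\ge1$. For prime $d$ this holds because $\mu\not\equiv0\pmod d$, and the general case follows by induction on the number of prime factors.
- If $\gamma\in A$ vanishes nowhere, then some positive integer multiple of $1/\gamma$ lies in $A$. This is Bézout's identity in $\mathbb Q[X]$.

Our objects depend on a parameter $m\to\infty$ and use $O(m)$ Boolean variables. Their values may themselves be functions on $R$. We write $g\approx g'$ if
$$T_\rho g(\sigma)=T_\rho g'(\sigma)$$
for all $\rho\in R$ and all $\sigma$ outside an *exceptional set* of density $2^{-\Omega(m)}$. The values of $g$ and $g'$ are evaluated at the same $\rho$. Thus $\approx$ asserts exact equality on most orientations. It is preserved on multiplying by a function of other variables, and on summing relations that share an exceptional set.

A family of elements of $A$ is *tame* if its members are represented by integer polynomials of degree $O(m)$ and length $2^{O(m)}$, uniformly over the family. A function is tame if its values are.

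We use three elementary devices.

*Truncation.* Let $\varphi_1,\dots,\varphi_k$ depend on disjoint variables, and expand
$$\prod_i\varphi_i=\sum_{S} a^{|S|}\prod_{i\notin S}(\varphi_i-a).\tag{1}$$
If $T_\rho\varphi_i(\sigma)=a$ for at least $r$ indices $i$, then deleting the terms with $|S|<r$ does not change the value of $T_\rho$ at $\sigma$.

*Thresholds.* The multilinear polynomial
$$\Phi_r(u_1,\dots,u_k)=\sum_{|S|\ge r}\ \prod_{i\in S}u_i\prod_{i\notin S}(1-u_i)$$
equals 1 if at least $r$ arguments equal 1. It equals 0 if fewer than $r$ arguments are non-zero.

*Codes.* If $n\ge100\ell$, there is an $\ell\times n$ matrix over $\mathbb F_2$ in which every non-trivial sum of rows has weight at least $n/4$. Indeed, a random matrix fails with probability at most $2^\ell e^{-n/8}<1$. We call such a matrix *good*.

The first component is the sparse starting function. It does not depend on $R$.

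**Lemma 2.2** *Let $c_0=2^{-20m}$. There are a non-constant Boolean function $f_0$ on $2000m$ variables, polynomials $c,c'\in\mathbb Z[q]$, and a $\mathbb Z[q]$-valued function $u$, such that $c=c_0(1-\rho^mc')$ and*
$$T_\rho\big(f_0-c-(\rho q)^mu\big)(\sigma)=0$$
*for all complex $\rho$ and all $\sigma$ outside one set of density $2^{-\Omega(m)}$. All these polynomials have degree $O(m)$ and length at most $C_1^m$, for an absolute constant $C_1\geq 1$.*

**Proof.** Let $n=2000m$, and let $f_0$ be the indicator of the kernel of a good $20m\times n$ matrix. Then $f_0=c_0\sum_S\chi_S$, where $S$ runs over the supports of the row sums.

Call $\sigma$ typical if it has at least $m$ zeros in each non-empty such $S$, and its distance from the kernel is at least $m$. The density of the other orientations is at most
$$2^{20m}e^{-n/32}+c_0(en/m)^m=2^{-\Omega(m)}.$$
Within this proof, $\approx$ refers to typical $\sigma$ and all complex $\rho$.

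First apply (1) to each non-constant $\chi_S$, with $a=\rho$ and $r=m$. This gives
$$f_0\approx c_0+c_0\rho^mu_0,\tag{2}$$
where $u_0$ is $\mathbb Z[q]$-valued.

Next, for typical $\sigma$, the polynomial $T_\rho f_0(\sigma)$ is divisible by $q^m$. Let $h(\sigma)$ be the quotient, and put $h=0$ elsewhere. Let $U$ be the operator obtained from $T_\rho$ by replacing the factor $q^{\operatorname{dist}(x,\sigma)}$ by $(-q)^{\operatorname{dist}(x,\sigma)}$. Since $p^2-q^2=\rho$, we have $T_\rho U=\rho^nI$. So $u_1=Uh$ satisfies
$$\rho^nf_0\approx q^mu_1.\tag{3}$$

To combine these, note that $2q+\rho=1$, and put
$$\pi=\sum_{i\ge2n}\binom{4n}i(2q)^i\rho^{4n-i}.$$
In $\mathbb Z[q]$, the polynomial $\pi$ is divisible by $(2q)^{2n}$, and $1-\pi$ is divisible by $\rho^{2n}$. Thus $c=c_0\pi$ lies in $q^m\mathbb Z[q]$ and has the stated form. Multiply (2) by $\pi$, multiply (3) by $(1-\pi)/\rho^n$, and add. We obtain $f_0\approx c+(\rho q)^mu$, where
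$$u=\frac c{q^m}\,u_0+\frac{1-\pi}{\rho^{n+m}}\,u_1 .$$
Each polynomial in the statement is a sum of $2^{O(m)}$ products of $O(m)$ factors of bounded degree and length, which gives the bounds. □

The second component is the rare event $Z$. Part (i) below supplies the uniform label. Part (ii) will let us move the correction onto $Z$.

**Lemma 2.3** *There are integers $d_0,C_2\ge1$, depending only on $R$, with the following property. For $\ell=\Theta(m)$ there are disjoint sets $Z_J$ of assignments to $O(\ell)$ variables, whose union $Z$ is not the whole cube, a label $\Lambda:Z\to\{0,\dots,2^\ell-1\}$, and functions $\omega_J$ on $R$, such that:*

*(i) $1_{Z_J}1_{\Lambda=i}\approx2^{-\ell}1_{Z_J}$ for all $J$ and $i$, with one exceptional set;*

*(ii) $\sum_J\omega_J1_{Z_J}\approx1$;*

*(iii) the $d_0^\ell\,\omega_J$ are tame elements of $A$, and $\|\omega_J\|\le C_2^\ell$.*

**Proof.** Take $300\ell$ blocks, each consisting of four pairs of variables. Let $\zeta_i\in\{0,\pm1\}$ be the product of the four differences within the pairs of block $i$. Call the block active if $\zeta_i\ne0$. For $|J|\ge100\ell$, let $Z_J$ be the event that $J$ is exactly the set of active blocks. On $Z_J$, read the signs $(\zeta_i)_{i\in J}$ as bits, and let $\Lambda$ be their image under a good $\ell\times|J|$ matrix.

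We have $T_\rho\zeta_i(\sigma)=0$ unless $\sigma$ is unequal on all four pairs of block $i$, which has probability $1/16$. Outside an exceptional set, there are fewer than $25\ell$ such blocks. A non-trivial character of $\Lambda\in\mathbb F_2^\ell$ is a product of at least $25\ell$ signs. Its product with $1_{Z_J}$ factors over the blocks, and $T_\rho$ of one factor vanishes at $\sigma$. Fourier inversion on $\mathbb F_2^\ell$ gives (i).

If $\sigma$ is unequal on exactly two pairs of block $i$, then
$$T_\rho(\zeta_i^2)(\sigma)=\gamma:=(2\beta)^2(1-2\beta)^2 .$$
This has probability $3/8$, so it holds for at least $100\ell$ blocks outside an exceptional set. Since $\gamma$ vanishes nowhere,
$$\Phi_{100\ell}\big(\zeta_1^2/\gamma,\dots,\zeta_{300\ell}^2/\gamma\big)\approx1 .$$
The left side is zero outside $Z$ and takes a single value $\omega_J$ on $Z_J$. This proves (ii). Part (iii) follows from the formula for $\Phi_{100\ell}$, because a fixed integer multiple of $1/\gamma$ lies in $A$. □

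The third component replaces elements of $A$ by integer-valued functions. It is essential that $\Delta$ does not depend on the constants implicit in tameness.

**Lemma 2.4** *There is an integer $\Delta\ge1$, depending only on $R$, with the following property. For any tame family of elements $a\in A$ and all large $m$, there are integer-valued functions $g_a$ on a common set of $O(m)$ variables such that*
$$g_a\approx\Delta^ma\qquad\text{and}\qquad|g_a|\le(2\Delta)^m(1+\|a\|).$$
*One exceptional set serves for all $a$.*

**Proof.** Choose $s$ to be a constant multiple of $m$, with $s\ge m$, so that each $a$ equals $P(\beta)$ for some $P\in\mathbb Z[X]$ with $\deg P\le s$ and $|P(\beta_k)|\le2^{s-\nu}$ for all $k$.

*Step 1: small coefficients.* Let $L_k$ be the Lagrange basis polynomials for $\beta_1,\dots,\beta_\nu$, and put
$$\tilde P(X)=\sum_{k\text{ inner}}P(\beta_k)L_k(X)+\sum_{k\text{ outer}}P(\beta_k)L_k(X)(X/\beta_k)^{s-\nu}.$$
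This polynomial is real, by symmetry under complex conjugation. It has degree at most $s$ and coefficients of size $O(1+\|a\|)$. It agrees with $P$ at each $\beta_k$, so $P-\tilde P=\mu Y$ for a real polynomial $Y$. Round the coefficients of $Y$ to obtain $Y'\in\mathbb Z[X]$. The integer polynomial $P-\mu Y'=\tilde P+\mu(Y-Y')$ also represents $a$. Hence
$$a=\sum_{j=0}^sa_j\beta^j,\qquad a_j\in\mathbb Z,\qquad |a_j|=O(1+\|a\|).\tag{4}$$

*Step 2: powers of $\beta$ at one point.* Let $t=\lceil\eta m\rceil$, where the constant $\eta\in(0,1)$ is chosen below. Take variables $y_1,\dots,y_{2s}$. Outside an exceptional set, for every $j\le s$, the weight $W$ of the first $2j$ bits of $\sigma$ satisfies $|W-j|\le t$.

Fix $\rho\in R$ and $j$. On the first $2j$ variables, define
$$H_i=\sum_{|S|=i}\ \prod_{l\in S}(y_l-q)\prod_{l\notin S}y_l,\qquad G_{j,\rho}=\sum_{i+h\le2t}(-1)^{i+h}\binom{t-j}h\rho^hp^{2t-h}H_i .$$
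Here $i,h\ge0$, and the upper entry $t-j$ may be negative. Since $T_\rho(y_l-q)(\sigma)=\rho\sigma_l$, we have
$$T_\rho H_i(\sigma)=\binom Wi\rho^ip^{W-i}q^{2j-W}.$$
Now $0\le W+t-j\le2t$ and $1-\rho/p=q/p$. Vandermonde's identity and the binomial theorem give
$$T_\rho G_{j,\rho}(\sigma)=p^{W+2t}q^{2j-W}\sum_{r=0}^{2t}\binom{W+t-j}r\Big(-\frac\rho p\Big)^r=\beta^{j+t}.$$
The condition on $W$ is invariant under complementing $\sigma$, and $T_{-\rho}g(\sigma)=T_\rho g(\bar\sigma)$. So $T_{-\rho}G_{j,\rho}(\sigma)=\beta^{j+t}$ as well.

*Step 3: all points at once.* Let $w$ be the indicator that three variables are all equal. If $\sigma$ is not constant on the triple, which has probability $3/4$, then $T_\rho w(\sigma)=p^2q+pq^2=\beta$.

Take copies $w_{l,i}$ on new variables, for $l\le\nu$ and $i\le2t+1$. Outside an exceptional set, for each $l$, the orientation is non-constant on at least $t+1$ of these triples. Put
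$$E_k=\prod_{l\ne k}\Phi_{t+1}\Big(\frac{w_{l,1}-\beta_l}{\beta_k-\beta_l},\dots,\frac{w_{l,2t+1}-\beta_l}{\beta_k-\beta_l}\Big).$$
For $\rho\in R$, the value $T_\rho E_k(\sigma)$ is then 1 if $\beta=\beta_k$, and 0 otherwise. Choose $\rho_k\in R$ at which $\beta=\beta_k$. The only other possible point with this value is $-\rho_k$. By Step 2,
$$F_j:=\sum_k\beta_k^{-t}E_kG_{j,\rho_k}\approx\beta^j .$$

The values of $F_j$ lie in the Galois extension $K=\mathbb Q(R)$. Its automorphisms permute $R$, so every conjugate of $F_j$ satisfies the same relation. So does their average $\bar F_j$, which is rational-valued.

Each value of $F_j$ is an integer polynomial in the fixed algebraic numbers $(1+\rho_k)/2$, $1/\beta_k$ and $1/(\beta_k-\beta_l)$. This polynomial has degree $O(t)$ and length $(es/t)^{O(t)}$, with constants depending only on $R$. Let $\Delta$ be $[K:\mathbb Q]$ times a sufficiently high fixed power of a common denominator of these numbers. Then $\Delta^t\bar F_j$ is integer-valued, and $|\bar F_j|\le(es/t)^{O(t)}$. Choose $\eta$ so small that the last bound is at most $2^{m/2}$.

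By (4), the function $g_a=\Delta^m\sum_ja_j\bar F_j$ has the required properties for large $m$. □

The last component is a strictly positive function that behaves like a much smaller one at points on the unit circle. We use Pólya's theorem (Hardy et al., 1952, Theorem 56) in the following form. A real polynomial that is positive on $[0,1]$ has, for all large $k$, positive coefficients in the basis $\binom kjX^j(1-X)^{k-j}$.

**Lemma 2.5** *There are constants $\kappa\in(0,1)$ and $C_3\ge1$, depending only on $R$, with the following property. For every $\eta>0$ there are an integer $b\ge1$, independent of $m$, and functions $\psi\approx\psi'$ such that:*

*(i) $\psi$ takes values in $[\kappa^m,1]\cap2^{-bm}\mathbb Z$;*

*(ii) $(2^b/\Delta)^m\psi'$ is $A$-valued and tame;*

*(iii) $|\psi'|\le C_3^m$ at inner points, and $|\psi'|\le\eta^m$ at points with $|\rho|=1$.*

**Proof.** Let $V(X)=\prod(X-\beta)$, the product being over the $\rho\in R$ with $|\rho|=1$. Its roots are non-real and come in complex conjugate pairs, so $V$ is positive on $[0,1]$. Some positive multiple of $V$ therefore equals $\sum_jv_j\binom kjX^j(1-X)^{k-j}$, with all $v_j\in(\kappa,1)$, for suitable $k$ and $\kappa$.

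Approximate each $v_j$ by some $v_j'\in(\kappa,1)\cap\Delta2^{-b}\mathbb Z$, and let
$$a=\sum_jv'_j\binom kj\beta^j(1-\beta)^{k-j}.$$
Then $\|a\|\le2^k$. By taking $b$ large, we can make $|a|$ as small as we wish at all points with $|\rho|=1$.

Take $k$ disjoint copies of the triple indicator $w$, and let $\varphi=v'_j$ when exactly $j$ of them equal 1. If $\sigma$ is non-constant on all $k$ triples, which has probability $(3/4)^k$, then $T_\rho\varphi(\sigma)=a$.

Let $\psi$ be the product of $m$ disjoint copies of $\varphi$. Let $\psi'$ be its truncation (1) at $r=\lceil(3/4)^km/2\rceil$. Then $\psi\approx\psi'$, and (i) and (ii) are immediate. We have $|\psi'|\le(1+2|a|)^m$ in general, and $|\psi'|\le3^m|a|^r$ when $|a|\le1$. These bounds give (iii). □

We can now state and prove the dichotomy.

**Theorem 2.1** *(a) If $p\in(\frac12,1)$ is transcendental, then for every non-constant Boolean function and every orientation $\sigma$, some variable has gain under $D_{(\sigma,p)}$.*

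*(b) For every finite set $\mathcal P\subset(\frac12,1)$ of algebraic numbers there is $\delta>0$ such that, for all large $n$, some non-constant difficult function $f$ on $n$ variables has the following property. For all but a $2^{-\delta n}$ fraction of orientations $\sigma$, and for every $p\in\mathcal P$, the function $f$ is $\delta n$-immune under $D_{(\sigma,p)}$, and $\Pr(f=1)$ equals a number $c_p$ that does not depend on $\sigma$.*

**Proof.** Part (a) follows from the theorem of Rosell et al. (2005). We give the short derivative argument of Arpe and Mossel (2008). Let $\sigma^i$ be $\sigma$ with bit $i$ flipped. If no variable has gain, then by Lemma 2.1 each difference $T_\rho f(\sigma)-T_\rho f(\sigma^i)$ vanishes at $\rho=2p-1$. These are polynomials in $\rho$ with rational coefficients, so they vanish identically. Their sum is $2\rho\frac d{d\rho}T_\rho f(\sigma)$. Hence $f(\sigma)=T_1f(\sigma)=T_0f(\sigma)$. The uniform mean of $f$ is therefore 0 or 1, and $f$ is constant.

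We prove (b) in four steps.

*Choice of constants.* The order matters, and none of the constants depends on $m$. Put $\xi=2^{-20}\kappa$. Apply Lemma 2.5 with $\eta=\xi/(4C_1)$ to obtain $b$, $\psi$ and $\psi'$, on variables $v$. Choose an integer $B\ge b+20$ with $2^B\xi\ge4\Delta$. Apply Lemma 2.3 with $\ell=Bm$, on variables $z$, and set
$$M=2^{Bm},\qquad d=\Delta d_0^B,\qquad\varepsilon=\frac{\xi}{4C_1\max(C_2^B,C_3)}.$$

For even $L$, both $\lambda=\rho^L=(1-4\beta)^{L/2}$ and $Q=(1-\lambda)/2$ belong to $A$. We claim that $L$ can be chosen so that
$$\lambda Q\in dA,\qquad|\lambda|\le\varepsilon\ \text{ if }|\rho|<1,\qquad|Q|\le\varepsilon\ \text{ if }|\rho|=1.\tag{5}$$
In the finite ring $A/2dA$, some power $\rho^{2k}$ is idempotent. The first condition thus holds for every multiple $L$ of $2k$. The second holds for all large $L$. By Dirichlet's simultaneous approximation theorem, the third holds for arbitrarily large multiples of $2k$. This proves the claim.

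*The corrections.* Apply Lemma 2.2 with $(\lambda,Q)$ in place of $(\rho,q)$, and take $L$-fold lifts, on variables $x$. Keeping the names $f_0$, $c$ and $u$, we have
$$f_0\approx c+e,\qquad\text{where } e=(\lambda Q)^mu.$$
By (5), $d^{-m}e$ is $A$-valued and tame. At inner points $|\lambda|,|Q|\le1$, so
$$|e|\le(\varepsilon C_1)^m,\qquad|c_0-c|\le(|\lambda|C_1)^m.\tag{6}$$

Define
$$h(x,v)=(1-\psi(v))f_0(x)+\psi(v)c_0.$$
Its values lie in $[\xi^m,1-\xi^m]$, and $Mh$ is integer-valued. Since $h-f_0=\psi\cdot(c_0-f_0)$, we have
$$h\approx f_0+e',\qquad\text{where } e'=\psi'\cdot(c_0-c-e).$$
By (5), (6) and Lemma 2.5, $|e'|\le2(\eta C_1)^m$ if $|\rho|=1$, and $|e'|\le2(C_3\varepsilon C_1)^m$ if $|\rho|<1$. Consequently, for all $x$, $v$ and $J$,
$$\|e'(x,v)\|\le2(\xi/4)^m,\qquad\|\omega_Je(x)\|\le(\xi/4)^m.\tag{7}$$

Put
$$a(x,v,J)=-M\Delta^{-m}\big(\omega_Je(x)+e'(x,v)\big).$$
These form a tame family in $A$, because
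$$\Delta^{-m}\omega_Je=(d_0^\ell\omega_J)(d^{-m}e),\qquad M\Delta^{-m}e'=(2^b/\Delta)^m\psi'\cdot2^{(B-b)m}(c_0-c-e).$$
Lemma 2.4 gives integer-valued functions $g_{x,v,J}\approx\Delta^ma(x,v,J)$ on new variables $y$. By (7) and the choice of $B$,
$$|g_{x,v,J}|\le(2\Delta)^m+3M(\xi/2)^m\le4\cdot2^{-m}M\xi^m\le M\xi^m .$$
Therefore $Mh(x,v)+g_{x,v,J}(y)$ is always an integer between $0$ and $M$.

*The Boolean function.* Define
$$F(x,v,y,z)=\begin{cases}f_0(x)&\text{if }z\notin Z,\\[2pt] 1\big[\Lambda(z)<Mh(x,v)+g_{x,v,J}(y)\big]&\text{if }z\in Z_J.\end{cases}$$
The first case shows that $F$ is not constant. Moreover,
$$\begin{aligned}F&\approx(1-1_Z)f_0+\sum_J1_{Z_J}\Big(h+\frac{g_{x,v,J}}M\Big)\\&\approx(1-1_Z)f_0+1_Z\,(h-e')-\Big(\sum_J\omega_J1_{Z_J}\Big)e\\&\approx f_0-e\ \approx\ c .\end{aligned}$$
The first line applies Lemma 2.3(i) for each fixed $(x,v,y)$. The second applies Lemma 2.4 for each fixed $(x,v,z)$. In both cases the exceptional set does not depend on the fixed values. The third line uses $h-e'\approx f_0$ and Lemma 2.3(ii).

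*Immunity.* Let $f$ be the $k_0$-fold lift of $F$. It is difficult, because each variable occurs only inside an XOR with other variables. It has at most $Cm$ variables, for a constant $C$. Given a large $n$, take $m=\lfloor n/C\rfloor$ and pad with unused variables.

For each $p\in\mathcal P$ we have $(2p-1)^{k_0}\in R$. Hence all the functions $T_{2p-1}f$ are constant outside one set of density at most $2^{-\delta_0n}$, for a constant $\delta_0>0$. The orientations within distance $\delta n$ of this set have density at most $2^{(H(\delta)-\delta_0)n}$, where $H$ is binary entropy. For small $\delta$ this is at most $2^{-\delta n}$. At every other orientation, Lemma 2.1 shows that $f$ is $\delta n$-immune. □

Only the constant $\delta$ can be improved. A non-constant function is never $n$-immune. Also, $T_\rho f$ is non-constant because $T_\rho$ is invertible, so at least a $2^{-n}$ fraction of orientations always produce gain.

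## 3. Analysis of Per-Variable Weight Factors

A natural response to Theorem 2.1 is to give each variable its own random bias $\Pr(x_i=1)$. With continuous biases this works (Mossel et al., 2003). We show that it fails at any fixed binary or decimal precision.

The proof is a small version of the construction above. Here the obstruction of Section 2.3 is absent, and we can build an exactly fair coin from boundedly many flips. Simulations of this kind were studied by Feldman et al. (1993).

Call a finite set $\Theta$ of rationals in $(0,1)$ *coprime* if the numerators of the numbers $\theta(1-\theta)$, in lowest terms, have no common prime factor. The set $\{p,1-p\}$ of a rational skew is never coprime.

In contrast, $\Theta$ is coprime whenever it contains three consecutive fractions $a/b$ with $b$ even. For a prime dividing $b$, one of the three values of $a$ is not a multiple of it. Any other prime is odd, so one of the three values is congruent to neither $0$ nor $b$. In both cases the prime does not divide $a(b-a)$.

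**Theorem 3.1** *Let the biases be drawn independently from a fixed distribution whose support $\Theta$ is coprime. There is $\delta>0$ such that, for all large $n$, some Boolean function $f$ on $n$ variables has the following property. With probability at least $1-2^{-\delta n}$ over the biases, $f$ is $\delta n$-immune and $\Pr(f=1)=\frac12$.*

**Proof.** By *coins* we mean independent variables with biases of our choice from $\Theta$. Let $b$ be the least common denominator of $\Theta$. It is even, since otherwise all the numerators above would be even. By Bézout's identity, $\mathbb Z[\Theta]=\mathbb Z[1/b]$. So some integer-valued function $G$ of finitely many coins has mean $1/b$.

We first show that there is a constant $K$ such that each $a\in\mathbb Z[1/b]\cap[-1,1]$ is the mean of an integer-valued function of coins that is bounded by $K$. Write $a=g_0/b^s$, and regard the integer $g_0$ as a constant function. Given $g_i$, write $g_i=bg'+r$ pointwise, with integers $g'$ and $0\le r<b$. Set $g_{i+1}=g'+rG$, using new coins for $G$. This divides the mean by $b$, and
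$$|g_{i+1}-g_i/b|\le K_0:=b(\max|G|+1).$$
Hence $g_s$ has mean $a$ and $|g_s-a|\le2K_0$. We may take $K=2K_0+1$.

Choose $j$ with $2^{j-1}\ge K|\Theta|$. By coprimality there are integers $n_\theta$ with
$$\sum_\theta n_\theta\,(\theta(1-\theta))^j=1.$$
For each $\theta$, take $j$ pairs of coins of bias $\theta$, and let $Z_\theta$ be the event that all these pairs are unequal. Let $Z$ be the union of these events. On $Z$, the pairs of the first $\theta$ for which $Z_\theta$ occurs give a label in $\{0,\dots,2^j-1\}$. The label is uniform conditional on which pairs are unequal.

The XOR of further coins equals 1 with probability $\frac12+\varepsilon$, where $\varepsilon\in\mathbb Z[1/b]$ can be made arbitrarily small. We may therefore choose integer-valued functions $g_\theta$ on new coins, bounded by $K$, with means $-\varepsilon\,(1-\Pr(Z))\,n_\theta$.

Outside $Z$, output the XOR. On $Z$, output 1 if the label is less than $2^{j-1}+\sum_\theta1_{Z_\theta}g_\theta$. Since $\Pr(Z_\theta)=2^j(\theta(1-\theta))^j$, the output is 1 with probability
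$$\tfrac12+\varepsilon(1-\Pr(Z))+\sum_\theta(\theta(1-\theta))^j\,\mathbb E g_\theta=\tfrac12 .$$

We now have a fixed Boolean function that is a fair coin with positive probability over the random biases. Let $f$ be the XOR of as many disjoint copies as fit in $n$ variables. For small $\delta$, with probability at least $1-2^{-\delta n}$, more than $\delta n$ copies are fair. Any set of at most $\delta n$ variables misses a fair copy, so $f$ is a fair coin conditional on those variables. □

## 4. Bounds for Statistical Query Learners

The failure is not specific to gain. A *statistical query* of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. An oracle answers it with any number within $\tau$ of $\mathbb E\,\phi(x,f(x))$.

We give the learner $s$ independent uniformly random orientations. It may direct each query to $D_{(\sigma,p)}$ for any of these $\sigma$ and any $p\in\mathcal P$. As in smoothed analysis, the target is fixed before the orientations are drawn.

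**Theorem 4.1** *Let $f$ and $\delta<1$ be as in Theorem 2.1(b), let $r\ge n$ be prime, and let $N=nr$. Consider any learner that makes at most $k$ queries of tolerance $\tau$. There are a placement of $f$ among $N$ variables and an oracle for which the learner names a relevant variable with probability at most*
$$\frac1r+s\,2^{-\delta n}+\frac k{\tau^2r^{\delta n}} .$$
*The same bound holds for the function of Theorem 3.1, with $s$ random bias vectors.*

**Proof.** We use the orthogonality argument of Blum et al. (1994) with the designs of Nisan and Wigderson (1994). Index the variables by $\{1,\dots,n\}\times\mathbb F_r$. Each polynomial $I$ over $\mathbb F_r$ of degree at most $\delta n$ gives a target $f_I$, whose $i$th argument is the variable $(i,I(i))$. There are at least $r^{\delta n}$ such placements, and any two share at most $\delta n$ variables. Choose $I$ uniformly.

Call $I$ good if the restrictions of all $s$ orientations to its variables satisfy the conclusion of Theorem 2.1(b). This fails with probability at most $s2^{-\delta n}$.

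Fix the orientations and the learner's randomness, and consider one of the permitted distributions. Conditional on their shared variables, two distinct good targets are independent and have mean $c_p$. The functions $f_I-c_p$ for good $I$ are therefore orthogonal, and each has norm at most $\frac12$.

Define the null answer to $\phi$ to be its mean when the label is an independent coin of bias $c_p$. The true mean differs from the null answer by
$$\mathbb E\big[(f_I-c_p)(\phi(x,1)-\phi(x,0))\big].$$
By Bessel's inequality, this exceeds $\tau$ in modulus for at most $\tau^{-2}$ good $I$.

Let the oracle give the null answer whenever it is valid. The run in which all answers are null does not depend on $I$, and it is the actual run for all but $k\tau^{-2}$ good $I$. The variable named in that run belongs to placement $I$ with probability $1/r$. This proves the bound on average over $I$, and hence for some $I$. The proof for Theorem 3.1 is identical, with $c_p=\frac12$. □

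For transcendental $p$, by contrast, Theorem 2.1(a) finds a relevant variable from one orientation with $O(N)$ queries, whose tolerance depends only on $n$ and $p$.

## 5. Conclusion

The exceptional weight factors for skewing are exactly the algebraic ones. At each of them, a single target defeats almost every orientation, together with lookahead of linear depth. Guarantees for continuously random biases therefore do not survive rounding to a precision that is fixed independently of the number of relevant variables.

These are worst-case results. Our constants $\delta$ are very small, and the functions of Theorem 2.1 are highly unbalanced, so they do not conflict with the success of skewing in experiments on small targets. It would be interesting to know how the best $\delta$ depends on the degree and height of $p$. We also leave open whether every finite set of algebraic biases, drawn independently for each variable, can be defeated in the same way.
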